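\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{observation}{Observation}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\qed{\hfill$\square$}
\def\Prob{\mathrm{Prob}}
\def\bE{\mathbf{E}}
\def\kt{\mathrm{kt}}
\def\inv{\mathrm{inv}}
\def\one{\mathbf{1}}
\def\cC{{\cal C}}
\def\cL{{\cal L}}
\def\cS{{\cal S}}
\def\cX{{\cal X}}
\def\cZ{{\cal Z}}

\title{The complexity of learning Mallows mixtures at all noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the central rankings of a mixture of $k$ Mallows distributions on $n$ items with a common known dispersion $q$. No separation between the centers is assumed. Let $L=1/(1-q)$. We show that when the weights are at least $\epsilon$, the centers can be found exactly from $k^{O(\ln 2L)}\epsilon^{-6}\ln n$ observations, in time polynomial in this quantity and in $n$. The constant in the exponent is absolute, and $k^{\Omega(\ln L)}$ observations are necessary. This determines the joint dependence of both sample and time complexity on the number of components and on the noise level, up to a constant factor in the exponent. The result rests on a lower bound of optimal order, independent of $n$, on the $\ell_1$-norm of a sparse signed combination of Mallows distributions.
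\end{abstract}

\section{Introduction}
\paragraph{The problem.} Let $\kt(\sigma,\tau)$ be the number of pairs of items ordered differently by rankings $\sigma$ and $\tau$. The Mallows distribution \cite{Mal} with center $\sigma$ and dispersion $q\in(0,1)$ gives $\tau$ a probability $P(\sigma,\tau)$ proportional to $q^{\kt(\sigma,\tau)}$. In a long ranking it displaces a typical item by about
\[
L=1/(1-q)
\]
positions. We consider the following question.
\begin{quotation}\noindent
$(\mathfrak{M})$ An unknown distribution $\pi$ on the rankings of $n$ items has at most $k$ atoms, called {\em centers}, each of weight at least $\epsilon$. Given $q,k,\epsilon$ and independent observations from
\[
P\pi=\sum_\sigma\pi(\sigma)P(\sigma,\cdot),
\]
how many observations, and how much time, are needed to find the centers and estimate their weights?
\end{quotation}
Throughout, $n,k\geq2$, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

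\paragraph{Related work.} The mixing distribution is identifiable \cite{CDKL}, since the matrix $P$ is nonsingular \cite{Zag}. Polynomial-time algorithms were found for two components in \cite{ABSV} and for any fixed number of components by Liu and Moitra \cite{LM}. The latter result is based on the inequality
\begin{equation}\label{LM}
\|Pf\|_1\geq n^{-4k}(kL)^{-O(k^2)}\|f\|_1,
\end{equation}
valid for {\em $k$-sparse} signed measures $f$, those with at most $k$ atoms. Liu and Moitra raise the question of improving the dependence on $k$. Their components may have different dispersions, and in that generality they show that the sample size must be exponential in $k$.

Mao and Wu \cite{MW} treat $(\mathfrak{M})$ for fixed $k$. Their sample size is $\ln n$ times a polynomial in $L$ and $1/\epsilon$ whose degree depends on $k$. For equal weights, fixed $n$ and $k$, and $L\to\infty$, they identify the order $L^{2\lfloor\log_2k\rfloor+2}$. These results leave open whether a bound $L^{O(\ln k)}$ holds when $n$ and $k$ grow, and whether an efficient algorithm can attain it. For other noise models on rankings, algorithms with running time $n^{O(\ln k)}$ are given in \cite{DOS}.

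We use several ideas from population recovery, the analogous problem for binary strings with independent noise \cite{DRWY,WY,LZ,DST}. Extending prefixes one symbol at a time comes from \cite{DRWY}, and passing repeatedly to a minority of the atoms from \cite{WY}. Suppressing distant atoms by a test, and treating the remaining ones through few coordinates, is the strategy of \cite{LZ,DST}. Building test functions by inverting $P$ on a few consecutive positions is due to \cite{LM}.

\paragraph{Our contribution.} We answer both questions in the affirmative.
\begin{itemize}
\item For all $n,k,q$ and all $k$-sparse $f$, we replace (\ref{LM}) with $\|Pf\|_1\geq k^{-O(\ln2L)}\|f\|_1$ (Proposition \ref{stab}).
\item We solve $(\mathfrak{M})$ with probability $1-\delta$ from $N=k^{O(\ln2L)}\epsilon^{-6}\ln(n/\delta)$ observations, in time polynomial in $N$ and $n$ (Proposition \ref{alg}).
\end{itemize}
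A known construction shows that both exponents have the right order (Proposition \ref{low}). In particular, for fixed $q$ the running time is polynomial in $n$, $k$ and $1/\epsilon$. For $q=1-n^{-c}$ with fixed $c>0$ and weights of order $1/k$, the complexity is $n^{\Theta(\ln k)}$. We optimize neither the constant in the exponent nor the power of $\epsilon$.

The main new step concerns {\em cuts}, that is, splitting the unknown center into its first $t$ items and the rest. Suppose that a block of $O(L\ln2L)$ observed items around position $t$ is shown to us in its true order. The cut can then be read off, except when an item has traveled far. Such events have probability $L^{-O(1)}$, which is much larger than the quantities we need to measure, so they cannot be ignored. We cancel them exactly, at the price of a constant factor per cut. Sparsity, in turn, allows us to sort blocks of this length at the price of $k^{O(\ln2L)}$.

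\paragraph{Organization of the paper.} Section \ref{prel} introduces auxiliary observation schemes and collects elementary facts. The inequality is proved in Section \ref{secstab}, the algorithm is built in Section \ref{secalg}, and Section \ref{seclow} contains the lower bounds. Three lemmas are proved in the appendix.

\section{Preliminaries}\label{prel}
\subsection{Observation schemes}
A {\em word} is a sequence of distinct items, so that a ranking is a word of length $n$. For words of length $m$ on the same items we put
\[
P(\sigma,\tau)=q^{\kt(\sigma,\tau)}/Z_m,\qquad Z_m=\prod_{i=1}^m(1+q+\dots+q^{i-1})\leq L^m,
\]
and $P(\sigma,\tau)=0$ for words on different items. An {\em observation scheme} is a Markov kernel $Q$ on words. It acts on signed measures by $Qf=\sum_\sigma f(\sigma)Q(\sigma,\cdot)$ and does not increase $\|\cdot\|_1$. As $P$ is symmetric, $[Ph](\sigma)$ is also the expectation of a function $h$ under $P(\sigma,\cdot)$.

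Let $\tau\sim P(\sigma,\cdot)$. The following two standard facts are obtained by grouping the pairs counted by $\kt(\sigma,\tau)$.
\begin{enumerate}
\item[(F1)] Partition the positions into intervals $I$, and let $\bar\tau$ be obtained by sorting every $\tau_I$ according to $\sigma$. Given $\bar\tau$, the words $\tau_I$ are independent with distributions $P(\bar\tau_I,\cdot)$.
\item[(F2)] Fix $1\leq t<n$. Let $\tau'$ and $\tau''$ be the subsequences of $\tau$ formed by the items of $\sigma_{\leq t}$ and of $\sigma_{>t}$, and let $p(i)$ be the position in $\tau$ of the $i$-th item of the concatenation $\tau'\tau''$. Then $\tau'\sim P(\sigma_{\leq t},\cdot)$, $\tau''\sim P(\sigma_{>t},\cdot)$ and $p$ are independent. The {\em shuffle} $p$ ranges over the permutations increasing on $[1,t]$ and on $(t,n]$, with probability proportional to $q^{\inv(p)}$, where $\inv$ counts inversions.
\end{enumerate}
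Recall also that $\tau_1=\sigma_i$ with probability proportional to $q^{i-1}$.

\paragraph{Sorted schemes.} A set $U\subset\{1,\dots,n-1\}$ of {\em bonds} partitions the positions into intervals, called {\em blocks}: positions $i$ and $i+1$ share a block when $i\in U$. Let $Q_U$ be the scheme $\sigma\mapsto\bar\tau$ for this partition, so that $Q_\emptyset=P$. By (F1),
\begin{quotation}\noindent
(F3) {\sl If $U\subset U'$, then $Q_U$ is $Q_{U'}$ followed by a Markov kernel.}
\end{quotation}
This kernel applies $P$ to each block of $U'$, whose true order is known, and then sorts the blocks of $U$.

\subsection{Starting points}
\paragraph{Notation.} We set
\[
d=\lfloor\log_2k\rfloor,\qquad M=(4L^2)^5,\qquad b=\lceil8L\ln M\rceil,\qquad B=5b+1.
\]
Note that $B=O(L\ln2L)$ and $(2L)^{O(d)}=k^{O(\ln2L)}$. We write $x_t(\sigma)=\{\sigma_1,\dots,\sigma_t\}$ and
\[
D(\sigma,\sigma')=\#\{t:x_t(\sigma)\neq x_t(\sigma')\}.
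\]
A {\em cylinder of order $j$} is a set of rankings defined by prescribing $x_t$ for $j$ values of $t<n$.

\begin{lemma}\label{inverse}
On words of length $m$, $P^{-1}$ is an explicit linear combination of at most $8^m$ permutations of positions, with the magnitudes of the coefficients summing to at most $(4L^2)^m$. In time polynomial in $m$ one can draw a permutation and a weight of magnitude at most $(4L^2)^m$ whose product has expectation $P^{-1}$.
\end{lemma}

\begin{lemma}\label{aff}
For rankings $\sigma,\sigma'$ one has $\sum_\tau\sqrt{P(\sigma,\tau)P(\sigma',\tau)}\leq\exp\{-D(\sigma,\sigma')/(24L^2)\}$.
\end{lemma}

\begin{lemma}\label{cyl}
Let $W\geq d$, and let $g$ be $k$-sparse, with $D\leq2W$ between any two of its atoms. Then some cylinder $\cZ$ of order at most $d$ satisfies $|g(\cZ)|\geq\|g\|_1/H$, where $H=k(8eW/d)^d$.
\end{lemma}

We also need a tail bound for the shuffle in (F2). Its {\em defects} are the elements of the symmetric difference $Y(p)=p([1,t])\triangle[1,t]$. The {\em depth} of a position $y$ is $\partial(y)=|y-t-\frac12|$.

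\begin{observation}\label{defects}
For every set $Y$ of positions, $\Prob\{Y\subset Y(p)\}\leq\prod_{y\in Y}Lq^{\partial(y)}$. Consequently, for an integer $r\geq0$, the position of $\tau_y$ in $\sigma$ differs from $y$ by more than $r$ with probability at most $2Lq^r$.
\end{observation}
{\bf Proof.} The map $p\mapsto Y(p)$ is a bijection onto the {\em balanced} sets, those with equally many elements in $[1,t]$ and in $(t,n]$. Moreover, $\inv(p)=\sum_{y\in Y(p)}\partial(y)$. From a balanced set containing $Y$, delete $Y$ and then $j\leq|Y|$ further elements on one side, so as to restore the balance. The number $j$ and the side depend only on $Y$. Since $q^{\partial(y)}$ sums to at most $L$ on either side, the first claim follows. For the second, apply the first with $Y=\{y\}$ to $t=y+r$ and to $t=y-r-1$. \qed

\section{Stability of sparse mixtures}\label{secstab}
\subsection{Sorting short blocks}
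Fix a set $S$ of $m\leq B$ items. A {\em condition} $u$ is a set of ordered pairs from $S$. An ordering {\em satisfies} $u$ if it agrees with all these pairs, and $g_u$ is the indicator of this event.

Let $X$ be the set of items occurring in $u$. When $q<1/2$ and $u\neq\emptyset$, we take $X=S$ instead. With $j=|X|$, define on the orderings of $S$
\[
h_u(\tau)=(4L^2)^{-j}\,\one\{x_j(\tau)=X\}\,[P^{-1}g_u](\tau_{\leq j}),\qquad\lambda_u=Ph_u,
\]
where $P^{-1}$ acts on the orderings of $X$, and $h_\emptyset=1$. Lemma \ref{inverse} gives $|h_u|\leq1$, and (F1) gives
\begin{equation}\label{lam}
\lambda_u(\rho)=(4L^2)^{-j}g_u(\rho)\,\Prob_{\tau\sim P(\rho,\cdot)}\{x_j(\tau)=X\}.
\end{equation}
The probability here equals $q^cZ_jZ_{m-j}/Z_m$, where $c$ counts the pairs in which an item outside $X$ precedes an item of $X$ in $\rho$. Thus $\lambda_u\geq0$, and $\lambda_u$ vanishes on the orderings violating $u$. Besides this, for some $\kappa_0=(2L)^{-O(1)}$,
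\begin{equation}\label{ratio}
\lambda_{u\cup\{e\}}(\rho)\geq\kappa_0\lambda_u(\rho)\quad\mbox{whenever $\rho$ satisfies the pair $e$}.
\end{equation}
Indeed, let $q\geq1/2$. Given the first $j$ items of $\tau$, any remaining item comes next with probability at least $q^B/L$. A pair adds at most two items to $X$, so $\kappa_0=(q^B/(4L^3))^2$ works, and $q^B\geq e^{-2B/L}=(2L)^{-O(1)}$. If $q<1/2$, then $B=O(1)$ and $\kappa_0=16^{-B}$ works. Put
\[
\kappa=\kappa_0/(4B^2),\qquad\ell=\log_2(1/\kappa)=O(\ln2L).
\]

\begin{lemma}\label{halve}
Let $w$ be a nonzero nonnegative function on the orderings of $S$, and let $\cC$ be a finite multiset of these orderings. There is a condition $u=\{e_1,\dots,e_s\}$, $s\geq0$, such that

{\rm(i)} for every $i\leq s$, at most $2^{-i}|\cC|$ members of $\cC$ satisfy $e_1,\dots,e_i$;

{\rm(ii)} $\|\lambda_uw\|_1\geq\kappa^s\|w\|_1$, and a single ordering carries at least $3/4$ of $\|\lambda_uw\|_1$.
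\end{lemma}
{\bf Proof.} Start with $u=\emptyset$, and suppose that no ordering carries $3/4$ of $\lambda_uw$. Two independent draws from the normalized $\lambda_uw$ then differ with probability at least $1/4$. Hence they disagree on some fixed pair of items with probability at least $1/(2B^2)$, and each orientation of this pair carries at least $1/(4B^2)$ of the mass. Add to $u$ an orientation satisfied by at most half of the members of $\cC$ which satisfy $u$. By (\ref{ratio}), at least a fraction $\kappa$ of $\|\lambda_uw\|_1$ is retained. The support of $\lambda_uw$ strictly shrinks, so the process terminates. \qed

\begin{lemma}\label{sort}
Suppose that $U$ has $m$ blocks of length greater than one, none longer than $B$. Then $\|Q_Uf\|_1\leq2^mk^\ell\|Pf\|_1$ for every $k$-sparse $f$.
\end{lemma}
{\bf Proof.} By (F1), $Pf$ is obtained from $Q_Uf$ by applying $P$ to each block, which preserves the set of items in each block. Fix these sets. Every $\sigma$ yields exactly one sorted word with these sets, so the corresponding restriction of $Q_Uf$ is $k$-sparse. It therefore suffices to show that every signed measure $g$ with $k'$ atoms on $m$-tuples of orderings satisfies
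\[
\|g\|_1\leq2^m(k')^\ell\|P^{\otimes m}g\|_1.
\]
We use induction on $m$, the cases $m=0$ and $g=0$ being trivial. Let $g_\rho=g(\rho,\cdot)$. Apply Lemma \ref{halve} to $w(\rho)=\|g_\rho\|_1$ and to the multiset of first coordinates of the atoms of $g$. The measure $g'=\sum_\rho\lambda_u(\rho)g_\rho$ has at most $2^{-s}k'$ atoms by (i), and $\|g'\|_1\geq\frac12\kappa^s\|g\|_1$ by (ii). Next, $P^{\otimes(m-1)}g'$ results from summing $P^{\otimes m}g$ against $h_u$ in the first coordinate, so its norm is at most $\|P^{\otimes m}g\|_1$. It remains to apply the induction hypothesis to $g'$ and use $\kappa^{-s}=2^{s\ell}$. \qed

\subsection{From sorted blocks to cuts}\label{seccut}
Divide $\{1,\dots,n-1\}$ into {\em cells} $((j-1)b,jb]$, the last one possibly shorter. Let $T\subset\{1,\dots,n-1\}$ meet only cells whose numbers $j$ are congruent modulo 6. Let $V$ consist of the cells meeting $T$ together with one neighboring cell on each side, and let $V^+$ be defined likewise with two neighbors on each side. As a set of bonds, $V^+$ has at most $|T|$ nontrivial blocks, none longer than $B$. For $U\supset V$ we call $|U\setminus V|$ the {\em excess} of $U$.

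The next two lemmas do not involve sparsity.

\begin{lemma}\label{excess}
If $U\supset V$, then $Q_U=A_UQ_{V^+}$ for a linear operator $A_U$ with $\|A_Ug\|_1\leq M^{|U\setminus V|}\|g\|_1$. Given a word $y$, one can draw in polynomial time a word with a weight of magnitude at most $M^{|U\setminus V|}$, such that the expectation of this weighted point mass is $A_Uy$.
\end{lemma}
{\bf Proof.} Let $I$ be a maximal interval of bonds of $U$ which is not contained in $V^+$. Whenever $I$ contains a three-cell component of $V$, it extends beyond the surrounding five cells. It thus contains an entire adjacent cell outside $V$, and these cells are distinct for distinct components. Hence $|I\cap V|\leq3|I\setminus V|$, and the block of $I$ has length $|I|+1\leq5|I\setminus V|$.

Delete all such intervals from $U$ to get $U'\subset V^+$. We pass from $Q_{V^+}$ to $Q_{U'}$ by (F3). By (F1), we pass from $Q_{U'}$ to $Q_U$ by applying $P^{-1}$ to the blocks of the deleted intervals. Both claims follow from Lemma \ref{inverse}. \qed

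Now fix $t\in T$. The {\em cut scheme} $R_U$ applies $Q_U$ independently to $\sigma_{\leq t}$ and $\sigma_{>t}$, ignoring the bond $t$, and concatenates the results. Its output reveals $x_t(\sigma)$, and (F3) holds for the schemes $R_U$ as well.

Call the shuffle $p$ of (F2) {\em bad} if it has a defect of depth greater than $b$, and {\em good} otherwise. Put
\[
\beta=\Prob\{p\mbox{ is good}\},\qquad e(p)=\#\{i<n:\ i\notin V,\ p(i)\in V\}.
\]

\begin{lemma}\label{cut}
For every $U\supset V$ and every $p$ there are a set $U_p\supset V$ and a Markov kernel $\Pi_{U,p}$ such that
\begin{equation}\label{ident}
Q_U=\beta R_U+\bE\{\one\{p\mbox{ \rm is bad}\}\,\Pi_{U,p}R_{U_p}\},\qquad|U_p\setminus V|\leq|U\setminus V|+e(p).
\end{equation}
Furthermore,
\begin{equation}\label{moment}
\bE\{\one\{p\mbox{ \rm is bad}\}\,M^{2e(p)}\}\leq1/25,
\end{equation}
and in particular $\beta\geq24/25$.
\end{lemma}
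{\bf Proof.} {\bf 1.} Condition on $p$. A good shuffle fixes all positions outside $[t-b+1,t+b]$, and the positions in this interval lie in one block of $U$. Sorting erases the effect of $p$, so the conditional scheme is $R_U$.

For an arbitrary $p$, the preimage of a block of $U$ consists of an interval in $[1,t]$ and an interval in $(t,n]$, either of which may be empty. The sorted block is the sorted first interval followed by the sorted second one. Let $U'$ be the bond set of the partition into all these intervals, and let $U_p=U'\cup V$. The conditional scheme is $R_{U'}$ followed by a permutation of positions. By (F3), it has the form $\Pi_{U,p}R_{U_p}$.

If $i\in U'$, then $p(i)<p(i+1)$ lie in one block of $U$, whence $p(i)\in U$. Thus every $i\in U'\setminus V$ either is counted by $e(p)$ or has $p(i)\in U\setminus V$. This proves (\ref{ident}).

{\bf 2.} An index $i$ counted by $e(p)$ crosses, on its way to $p(i)$, a gap $(c,c+1)$ at which membership in $V$ changes. Such a $c$ is a multiple of $b$, with $c\leq t-b-1$ or $c\geq t+b$. Equally many indices cross this gap in the two directions. Their common number is the number of defects $y\leq c$ if $c<t$, and the number of defects $y>c$ if $c>t$. A defect $y$ is counted in this way for at most $\partial(y)/b$ values of $c$. Therefore
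\[
e(p)\leq2\sum_{y\in Y(p):\,\partial(y)>b}\partial(y)/b.
\]
Sum over the possible nonempty sets of defects of depth greater than $b$, and use Observation \ref{defects}. The left-hand side of (\ref{moment}) is at most
\[
\prod_{y:\,\partial(y)>b}\Big(1+L\big(qM^{4/b}\big)^{\partial(y)}\Big)-1.
\]
Our choice of $b$ gives $qM^{4/b}\leq e^{-1/(2L)}$ and $e^{-b/(2L)}\leq M^{-4}$. Since $1-e^{-1/(2L)}\geq1/(4L)$, the displayed quantity is at most $\exp\{8L^2M^{-4}\}-1\leq1/25$. \qed

The error term in (\ref{ident}) involves schemes which sort more than $Q_U$ does. We control it with a norm which includes all these schemes, discounted by their excess.

\begin{proposition}\label{restrict}
For every $k$-sparse $f$ and every cylinder $\cZ$ of order $j$,
\[
\|P(f\one_\cZ)\|_1\leq4^jk^{6\ell}\|Pf\|_1.
\]
\end{proposition}
{\bf Proof.} Assume first that the cuts defining $\cZ$ form a set $T$ as above. For a signed measure $g$ and $t\in T$, let
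\[
\nu(g)=\max_{U\supset V}M^{-|U\setminus V|}\|Q_Ug\|_1,\qquad\nu_t(g)=\max_{U\supset V}M^{-|U\setminus V|}\|R_Ug\|_1,
\]
where $R_U$ refers to the cut $t$. By Lemma \ref{cut}, $|\nu(g)-\beta\nu_t(g)|\leq\nu_t(g)/25$, so that
\[
\tfrac{23}{25}\nu_t(g)\leq\nu(g)\leq\tfrac{26}{25}\nu_t(g).
\]
Under $R_U$, rankings with different values of $x_t$ have outputs with disjoint supports. Restricting $g$ to one value of $x_t$ thus does not increase $\nu_t$, and hence at most doubles $\nu$. Doing this for each $t\in T$ in turn, and invoking (F3) and Lemmas \ref{excess} and \ref{sort}, we get
\[
\|P(f\one_\cZ)\|_1\leq\nu(f\one_\cZ)\leq2^{|T|}\nu(f)\leq2^{|T|}\|Q_{V^+}f\|_1\leq4^{|T|}k^\ell\|Pf\|_1.
\]
In general, split the cuts into six classes by their cell numbers modulo 6. Restriction preserves $k$-sparsity, so the last bound can be applied to the classes one after another. \qed

\subsection{Putting things together}
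\begin{proposition}\label{stab}
There is an absolute constant $C$ such that for all $n$, all $k\geq2$, all $q\in(0,1)$ and every $k$-sparse signed measure $f$ on rankings,
\[
\|Pf\|_1\geq k^{-C\ln2L}\|f\|_1.
\]
\end{proposition}
{\bf Proof.} Normalize $f$ so that its largest entry in magnitude, attained at $z$, has magnitude 1. Let $W=400L^3d$ and $\alpha=e^{-W/(24L^2)}$, and take $H$ from Lemma \ref{cyl}. Since $4k^2\leq64^d$ and $L\geq1$,
\begin{equation}\label{small}
4Hk\alpha\leq\big(512e\cdot400L^3e^{-50L/3}\big)^d\leq1.
\end{equation}
Call an atom $\sigma$ {\em far} if $D(\sigma,z)>W$. Let $E$ be the set of all $\tau$ such that $P(z,\tau)\geq P(\sigma,\tau)$ for every far $\sigma$. By Lemma \ref{aff}, $P(z,E)\geq1-k\alpha\geq1/2$, while $P(\sigma,E)\leq\alpha$ for far $\sigma$.

Write $f(\sigma)P(\sigma,E)=g(\sigma)+g'(\sigma)$, where $g'$ is the part carried by the far atoms. Then $\|g\|_1\geq1/2$ and, by (\ref{small}), $\|g'\|_1\leq1/(4H)$. Lemma \ref{cyl} provides a cylinder $\cZ$ of order at most $d$ with $|g(\cZ)|\geq1/(2H)$. By Proposition \ref{restrict},
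\[
\frac1{4H}\leq|g(\cZ)+g'(\cZ)|=\big|[P(f\one_\cZ)](E)\big|\leq4^dk^{6\ell}\|Pf\|_1.
\]
It remains to note that $\|f\|_1\leq k$ and $H=k^{O(\ln2L)}$. \qed

\paragraph{Remark.} The bound also holds for $k$-sparse measures on words of a fixed length with varying sets of items, since different sets give outputs with disjoint supports.

\section{Recovering the centers}\label{secalg}
Running time counts arithmetic operations on reals, comparisons, and draws of random numbers.

\begin{proposition}\label{alg}
There is a randomized algorithm for $(\mathfrak{M})$ which, given $\delta\in(0,1/2)$, uses
\[
N=k^{O(\ln2L)}\epsilon^{-6}\ln(n/\delta)
\]
observations and expected time $(Nn)^{O(1)}$. With probability at least $1-\delta$ it returns the exact set of centers, and their weights with $\ell_1$-error at most $\epsilon/3$.
\end{proposition}

Let $\pi_t$ be the distribution of $\sigma_{\leq t}$ under $\pi$. We recover $\pi_1,\dots,\pi_n$ in turn, which requires estimating expectations under $P\pi_t$. To this end we turn Lemmas \ref{sort} and \ref{cut} into simulations which do not use the unknown centers. In the next two subsections $t<n$, $T=\{t\}$, and $I$ is the only nontrivial block of $V^+$.

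\subsection{Simulating a sorted block}
Put $\Gamma=2(B^2/\kappa)^d=k^{O(\ln2L)}$.

\begin{lemma}\label{simsort}
Let $\zeta\in(0,1)$. From $N_1=k^{O(\ln2L)}\zeta^{-3}\ln(n/\delta)$ observations one can construct maps $\tau\mapsto a_t(\tau)$, $t<n$, whose values are signed measures computable in time $(N_1n)^{O(1)}$. With probability at least $1-\delta/2$, for all $t$,
\[
\max_\tau\|a_t(\tau)\|_1\leq\Gamma,\qquad\big\|\bE_{\tau\sim P\pi}\{a_t(\tau)\}-Q_{V^+}\pi\big\|_1\leq2\Gamma\zeta.
\]
\end{lemma}
{\bf Proof.} {\bf 1. Certifying short subsequences.} Let
\[
s=2d+2,\quad r=\lceil L\ln(4BL/\zeta)\rceil,\quad J=kL^se^{(B+2r)/L},\quad\theta=\zeta\kappa_0^s/(4J),
\]
so that $1/\theta\leq k^{O(\ln2L)}\zeta^{-3}$. Identify a word $v$ of length between 2 and $s$ with the condition formed by its consecutive pairs. Put $\psi_v(\tau)=h_v(\tau_I)$ if all items of $v$ occur in $\tau_I$, and $\psi_v(\tau)=0$ otherwise. By Lemma \ref{inverse}, $h_v$ is computable in time polynomial in $k$ and $n$.

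By (F1), (\ref{lam}) and (\ref{ratio}), $\bE\{\psi_v\}=0$ unless $v$ is a subsequence of a center, and in all cases
\begin{equation}\label{psi}
\bE\{\psi_v\}\geq\kappa_0^s\,\Prob\{v\mbox{ is a subsequence of }\bar\tau_I\}.
\end{equation}
Let $\mu_v$ be the probability that all items of $v$ occur in $\tau_I$, so that $\bE\{\psi_v^2\}\leq\mu_v$. Let $\widehat\psi_v$ and $\widehat\mu_v$ be the empirical versions of $\bE\{\psi_v\}$ and $\mu_v$, and put $\vartheta=\zeta\kappa_0^s/(16kB^s)$. {\em Accept} $v$ if
\[
\widehat\psi_v>\vartheta\widehat\mu_v+\theta/4.
\]
By Bernstein's inequality and a union bound over at most $n^{s+2}$ pairs $(t,v)$, a sample of size $O\big(s\ln(n/\delta)/(\vartheta\theta)\big)$ ensures, with probability at least $1-\delta/2$, that for all these pairs
\begin{equation}\label{bern}
|\widehat\psi_v-\bE\{\psi_v\}|\leq\vartheta\mu_v/2+\theta/8,\qquad|\widehat\mu_v-\mu_v|\leq\mu_v/2+\theta/8.
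\end{equation}
To reduce this sample size to $N_1$, we sharpen $J$: from now on let
\[
J=k(2L)^se^{(B+2r)/(2L)},
\]
keeping the formula for $\theta$. Then $J\leq k^{O(\ln2L)}\zeta^{-1}$, so that $1/(\vartheta\theta)\leq k^{O(\ln2L)}\zeta^{-3}$, as required.

Assume (\ref{bern}). Every accepted word then has $\bE\{\psi_v\}>0$, so it is a subsequence of a center. Every rejected word has $\bE\{\psi_v\}\leq2\vartheta\mu_v+\theta/2$.

{\bf 2. Lists.} For a set $S$ of at most $B$ items, let $\cL(S)$ consist of the orderings of $S$ whose subsequences of lengths $2,\dots,s$ are all accepted. Then
\begin{quotation}\noindent
$(*)$ {\sl Any $d+1$ pairs satisfied by a member of $\cL(S)$ are simultaneously satisfied by a center.}
\end{quotation}
As $2^{d+1}>k$, the list cannot realize all orientations of $d+1$ pairs. The Sauer--Shelah lemma \cite{Sau} now gives
\[
|\cL(S)|\leq\sum_{i\leq d}\binom{B(B-1)/2}{i}\leq B^{2d}.
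\]
Deleting an item from a listed ordering leaves a listed ordering. Hence $\cL(S)$ can be enumerated by inserting the items one at a time, with $B^{O(d)}$ acceptance queries. We abort if a list exceeds the above size.

For a fresh observation, let $S$ be the set of items in $\tau_I$. We claim that
\begin{equation}\label{inlist}
\Prob\{\bar\tau_I\notin\cL(S)\}\leq\zeta.
\end{equation}
By Observation \ref{defects}, except with probability $2BLq^r\leq\zeta/2$, all items of $S$ come from positions of the underlying center within distance $r$ of $I$. Over all centers, the number of subsequences of length at most $s$ using only these positions is at most
\[
k\sum_{i\leq s}\binom{B+2r}{i}\leq k(2L)^s\Big(1+\frac1{2L}\Big)^{B+2r}\leq J.
\]
Among those of length at least 2, at most $k$ share a given set of items. Since $S$ has at most $B^s$ nonempty subsets of size at most $s$, their values $\mu_v$ sum to at most $kB^s$. By (\ref{psi}), the probability that $\bar\tau_I$ contains a rejected one is at most
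\[
\kappa_0^{-s}\big(2\vartheta kB^s+J\theta/2\big)=\zeta/4,
\]
which proves (\ref{inlist}).

{\bf 3. Inversion on a list.} Let $\Lambda$ be the matrix with entries $\lambda_u(\rho)$, where $|u|\leq d$ and $\rho\in\cL(S)$. It has at most $B^{2d}$ rows. Given a nonzero vector $c$ indexed by $\cL(S)$, apply Lemma \ref{halve} to $w=|c|$ and to the centers restricted to $S$. The resulting condition is satisfied by a listed ordering, so by $(*)$ and (i) it has at most $d$ pairs. By (ii),
\[
\|\Lambda c\|_2\geq\tfrac12\kappa^d\|c\|_1\geq\tfrac12\kappa^d\|c\|_2.
\]
Thus the pseudoinverse $\Lambda^+$ is a left inverse of spectral norm at most $2\kappa^{-d}$.

Let $c(\tau)=\Lambda^+[h_u(\tau_I)]_{|u|\leq d}$, so that $\|c(\tau)\|_1\leq B^d\cdot2\kappa^{-d}\cdot B^d=\Gamma$. Let $a_t(\tau)$ give mass $c_\rho(\tau)$ to the ranking obtained from $\tau$ by replacing $\tau_I$ with $\rho$; for an empty list, $a_t(\tau)=0$. Given a value of $\bar\tau$ with $\bar\tau_I\in\cL(S)$, (F1) shows that the expectation of $a_t(\tau)$ is the unit mass at $\bar\tau$. By (\ref{inlist}), the bias is at most $(\Gamma+1)\zeta\leq2\Gamma\zeta$. \qed

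\subsection{Simulating a cut}
\begin{lemma}\label{simcut}
There is a randomized map $y\mapsto m_t(y)$ from rankings to signed measures on words of length $t$, with expected running time polynomial in $n$, such that for all $y$ and $\sigma$
\[
\bE\{\|m_t(y)\|_1^2\}\leq4,\qquad\bE_{y\sim Q_{V^+}(\sigma,\cdot)}\{m_t(y)\}=P(\sigma_{\leq t},\cdot).
\]
\end{lemma}
{\bf Proof.} Lemmas \ref{excess} and \ref{cut} give
\begin{equation}\label{rec}
R_U=\beta^{-1}A_UQ_{V^+}-\beta^{-1}\bE\{\one\{p\mbox{ is bad}\}\,\Pi_{U,p}R_{U_p}\}.
\end{equation}
Here $\beta$ is easy to compute: it is the ratio of Gaussian binomial coefficients $\binom{i+j}{i}_q/\binom nt_q$, with $i=\min(b,t)$ and $j=\min(b,n-t)$.

Define a random signed measure $\xi_U(y)$ recursively. Take $\beta^{-1}$ times the weighted point mass of Lemma \ref{excess}. Then draw an independent shuffle $p$. If it is bad, generate $\xi_{U_p}(y)$, move its atoms by $\Pi_{U,p}$, and subtract $\beta^{-1}$ times the result. The recursion has expected depth $1/\beta$.

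With $p_1,p_2,\dots$ independent shuffles, the excess bound in (\ref{ident}) yields
\[
\|\xi_V(y)\|_1\leq\sum_{j\geq0}\beta^{-j-1}\prod_{i=1}^j\one\{p_i\mbox{ is bad}\}M^{e(p_i)}.
\]
By (\ref{moment}) and Minkowski's inequality, the right-hand side has $L_2$-norm at most $\sum_j\beta^{-j-1}5^{-j}<2$. Iterating (\ref{rec}) $j$ times leaves a remainder of norm at most $((1-\beta)/\beta)^j$, which tends to zero. Hence, for $y\sim Q_{V^+}(\sigma,\cdot)$, the expectation of $\xi_V(y)$ is $R_V(\sigma,\cdot)$.

To obtain $m_t(y)$, move the atoms of $\xi_V(y)$ by the kernel leading from $R_V$ to $R_\emptyset$, and keep the first $t$ items. \qed

Applying $m_t$ to the atoms of $a_t(\tau)$ for a fresh observation $\tau$ gives a random signed measure. Its squared norm has expectation at most $4\Gamma^2$, and its expectation is within $4\Gamma\zeta$ of $P\pi_t$. Taking $\zeta=\eta/(8\Gamma)$ and using the median of means, we arrive at the following

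\begin{observation}\label{means}
Let $\eta\in(0,1)$, $\zeta=\eta/(8\Gamma)$, and assume the conclusion of Lemma \ref{simsort}. For any fixed $t\leq n$ and any fixed function $\phi$ with $|\phi|\leq1$, a further $O(\Gamma^2\eta^{-2}\ln(2/\delta'))$ observations suffice to estimate the expectation of $\phi$ under $P\pi_t$ within $\eta$, with probability at least $1-\delta'$.
\end{observation}
For $t=n$ the observations are used directly.

\subsection{Designing the estimate}
{\bf Proof of Proposition \ref{alg}.} Let
\[
K=k^2,\qquad\chi=K^{-2C\ln2L-1},\qquad\eta=\chi\epsilon/12,
\]
with $C$ from Proposition \ref{stab}. Suppose that the support of $\pi_{t-1}$ is known; that of $\pi_0$ is the empty word. We proceed as follows.
\begin{enumerate}
\item Consider the at most $kn$ sets obtained by adding one item to the items of an atom of $\pi_{t-1}$. For each, estimate within $\eta$ the probability that a word from $P\pi_t$ has this set of items. Keep the sets whose estimates exceed $\epsilon/2$. Each probability is zero or at least $\epsilon$, so we keep exactly the sets $x_t(\sigma)$ of the centers.

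\item Let $\cS$ consist of the one-item extensions of atoms of $\pi_{t-1}$ whose sets were kept. Then $|\cS|\leq K$, and $\cS$ contains the support of $\pi_t$. For $u,v\in\cS$ define, with $0/0=0$,
\[
\phi_u(\tau)=\frac{P(u,\tau)}{\sum_{w\in\cS}P(w,\tau)},\qquad G_{uv}=\sum_\tau P(v,\tau)\phi_u(\tau).
\]
The expectation of $\phi_u$ under $P\pi_t$ is $[G\pi_t]_u$. Compute an estimate $\widehat g$ of $G\pi_t$ by Observation \ref{means}, and an estimate $\widehat G$ of $G$ by sampling from the known distributions $P(v,\cdot)$, both with entrywise accuracy $\eta$.

\item Put $\widehat\pi_t=\widehat G^{-1}\widehat g$, and keep the words $u$ with $\widehat\pi_t(u)>\epsilon/2$.
\end{enumerate}
To justify the last step, let $f$ be supported on $\cS$. The Cauchy--Schwarz inequality and Proposition \ref{stab}, with the remark following it, give
\[
\|f\|_1\|Gf\|_\infty\geq f^TGf=\sum_\tau\frac{[Pf](\tau)^2}{\sum_{w\in\cS}P(w,\tau)}\geq\frac{\|Pf\|_1^2}{K}\geq\chi\|f\|_1^2.
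\]
Hence $\|\widehat Gf\|_\infty\geq\frac12\chi\|f\|_1$, and $\widehat G$ is invertible. Since $\|\widehat G(\widehat\pi_t-\pi_t)\|_\infty\leq2\eta$, we obtain
\[
\|\widehat\pi_t-\pi_t\|_1\leq4\eta/\chi=\epsilon/3.
\]
The atoms of $\pi_t$ have weights at least $\epsilon$, so they are exactly the words we keep. We abort if $\widehat G$ is singular or if more than $k$ sets or words are kept. At $t=n$ we return the kept words with their estimated weights.

As long as all estimates are accurate, the quantities to be estimated depend only on $\pi$. There are at most $n(kn+K+K^2)$ of them. A union bound therefore allows us to use a single second batch of observations for all $t$, with failure probability at most $\delta/2$. The first batch is that of Lemma \ref{simsort}, with $1/\zeta\leq k^{O(\ln2L)}/\epsilon$. Both batches are within the stated bound on $N$, and every step takes expected time $(Nn)^{O(1)}$. \qed

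\section{Lower bounds}\label{seclow}
We use the known construction with disjoint adjacent swaps, cf.\ \cite{LM,MW}, and include the computation because we need it for all $q$ and $k$.

\begin{proposition}\label{low}
Let $r=d+1$ and $n\geq2r$.

{\rm(i)} Some nonzero $2^r$-sparse $f$ satisfies $\|Pf\|_1=(2L-1)^{-r}\|f\|_1$.

{\rm(ii)} If $\epsilon\leq1/k$, every procedure which finds the centers in $(\mathfrak{M})$ with probability at least $3/4$ needs at least $\frac14k^{2\log_2(2L-1)}$ observations.
\end{proposition}
{\bf Proof.} For $a\in\{\pm1\}^r$, obtain $\sigma^a$ from $(1,\dots,n)$ by swapping the items $2i-1$ and $2i$ whenever $a_i=-1$. Let $y_i(\tau)=1$ if $2i-1$ precedes $2i$ in $\tau$, and $y_i(\tau)=-1$ otherwise. With $\mu=(1-q)/(1+q)=1/(2L-1)$,
\[
P(\sigma^a,\tau)=c(\tau)\prod_{i=1}^r(1+\mu a_iy_i(\tau)),
\]
where $c$ does not depend on $a$. Averaging over $a$ shows that $c$ is a probability distribution.

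Let $\pi_\pm$ be uniform on the $2^d\leq k$ rankings with $\prod_ia_i=\pm1$. Then $P\pi_\pm=c\cdot(1\pm\mu^r\prod_iy_i)$, so $f=\pi_+-\pi_-$ proves (i).

The Hellinger affinity of $P\pi_+$ and $P\pi_-$ is $\sqrt{1-\mu^{2r}}$. The squared total variation distance between samples of size $N$ is therefore at most $1-(1-\mu^{2r})^N\leq N\mu^{2r}$. The two mixtures have different centers, so a procedure as in (ii) forces this squared distance to be at least $1/4$. Finally, $r\geq\log_2k$. \qed

\paragraph{Remark.} For $q\geq1/2$ one has $\log_2(2L-1)=\Theta(\ln2L)$, so the exponents in Propositions \ref{stab} and \ref{alg} are optimal up to an absolute factor. For $q<1/2$ they are bounded by an absolute constant.

\appendix
\section{Miscellaneous proofs}
\paragraph{Proof of Lemma \ref{inverse}.} We use an alternating-sum identity familiar from the study of this matrix in \cite{BS,MS}. In the group algebra of permutations of $m$ positions, $P=K_m/Z_m$ with $K_m=\sum_\rho q^{\inv(\rho)}\rho$. The $\ell_1$-norm of coefficients is submultiplicative. Write $\otimes$ for action on consecutive groups of positions, and $w_i$ for the reversal of $i$ positions.

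Let $F_i$ be the sum of $q^{\inv(\rho)}\rho$ over the permutations which increase on the first $m-i$ and on the last $i$ positions. Then $K_m=F_i(K_{m-i}\otimes K_i)$. The element $q^{\binom i2}F_i(1\otimes w_i)$ is the analogous sum over the permutations which increase on the first group and decrease on the second. Such a permutation is unimodal, and each unimodal permutation occurs for exactly two consecutive values of $i\in\{0,\dots,m\}$. Therefore
\[
\sum_{i=0}^m(-1)^iq^{\binom i2}F_i(1\otimes w_i)=0.
\]
Let $m\geq2$ and $c=(-1)^mq^{\binom m2}$. The terms $i=0$ and $i=m$ add up to $1+cw_m$, whose inverse is $(1-cw_m)/(1-c^2)$. By induction on $m$, $K_m$ is invertible and
\[
K_m^{-1}=\Big[\sum_{i=1}^{m-1}(-1)^{i-1}q^{\binom i2}K_{m-i}^{-1}\otimes(K_i^{-1}w_i)\Big]\frac{1-cw_m}{1-c^2}.
\]
The last factor has two terms and norm $1/(1-|c|)\leq L$.

Let $C_1=1$ and $C_m=\sum_{i=1}^{m-1}C_{m-i}C_i$. These are Catalan numbers, and $C_m\leq4^{m-1}$. The recursion expands $K_m^{-1}$ into $2^{m-1}C_m$ terms of total magnitude at most $C_mL^{m-1}$. Together with $Z_m\leq L^m$, this proves the first claim.

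For the second, choose $i$ with probability $C_{m-i}C_i/C_m$ and sample the two inverses recursively and independently. Choose a term of the last factor with probability proportional to its magnitude. The weight which makes the outcome unbiased for $K_m^{-1}$ has magnitude at most $C_mL^{m-1}$. \qed

\paragraph{Proof of Lemma \ref{aff}.} Let $c=1/(24L^2)$. We use induction on the length. Let $p_i\propto q^{i-1}$ be the probability that the $i$-th item of the center comes first. For an item $a$ with positions $i$ in $\sigma$ and $j$ in $\sigma'$, let $\Delta_a$ be the decrease in $D$ when $a$ is deleted from both words. Conditioning on the first item, we see that it suffices to prove
\begin{equation}\label{step}
\sum_a\sqrt{p_ip_j}\,e^{c\Delta_a}\leq1.
\end{equation}
If $i\neq j$, only the cuts $\min(i,j)\leq t<\max(i,j)$ are lost, so $\Delta_a\leq|i-j|$. If $i=j$, only the cut $i$ is lost. Then $\Delta_a\leq1$, and equality requires $x_i(\sigma)\neq x_i(\sigma')$. In that case some other item has positions $i'<i<j'$, and we charge the surplus $(e^c-1)p_i\leq2cp_i$ to that item.

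Consider an item with $i\neq j$. Put $p=\max(p_i,p_j)$, $z=q^{|i-j|/2}$ and $\gamma=2c/\ln(1/q)\leq2cL<1$. The charges to this item total at most $2cLp(1-z^2)$. Its own term in (\ref{step}) is at most $pz^{1-\gamma}\leq p[z+\gamma(1-z)]$. As $1-z\geq1/(2L)$, the two together are at most
\[
p[z+6cL(1-z)]\leq p\big[z+\tfrac12(1-z)^2\big]=\tfrac12(p_i+p_j).
\]
The uncharged part of the term of an item with $i=j$ obeys the same bound. Summing over the items gives (\ref{step}). \qed

\paragraph{Proof of Lemma \ref{cyl}.} Regard a ranking as the string $(x_t(\sigma))_{t<n}$, so that $D$ is the Hamming distance. Let $\cX$ be the support of $g$. For each nonempty $\cX'\subset\cX$ and each coordinate, fix a most frequent value in $\cX'$, and call the other values {\em rare} in $\cX'$.

A {\em chain} is a sequence of constraints $x_{t_i}=a_i$, $i\leq j$, satisfied by some atom, in which each $a_i$ is rare among the atoms satisfying the preceding constraints. Its coordinates are necessarily distinct. Each constraint at least halves the number of atoms, so $j\leq d$.

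If an atom of $\cX'$ has a rare value at some coordinate, it differs there from at least half of $\cX'$. Its average distance to the members of $\cX'$ is at most $2W$, so it has at most $4W$ such coordinates. Consequently, there are at most $k(4W)^j$ chains of length $j$. Under a uniformly random order on the coordinates, such a chain is increasing with probability $1/j!$. We can thus fix an order for which
\begin{equation}\label{count}
\sum_{\mbox{\scriptsize increasing chains }c}2^{|c|}\leq k\sum_{j\leq d}\frac{(8W)^j}{j!}\leq k(8eW/d)^d=H.
\end{equation}

For an increasing chain $c$, let $\cZ_c$ be its cylinder. Let $g_c$ be the marginal of $g\one_{\cZ_c}$ on the coordinates following the last coordinate of $c$, with $g_\emptyset=g$. Sum out the coordinates of $g_c$ one at a time, in the fixed order. At each step the $\ell_1$-norm decreases by at most twice the total norm of the slices with rare values. Therefore
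\[
\|g_c\|_1\leq|g(\cZ_c)|+2\sum_{c'}\|g_{c'}\|_1,
\]
where $c'$ ranges over the increasing one-step extensions of $c$. Iterating from the empty chain gives $\|g\|_1\leq\sum_c2^{|c|}|g(\cZ_c)|$, and the claim follows from (\ref{count}). \qed

\end{document}
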